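# A Convex Dual Program for Shape-preserving Interpolation with Minimal Bending Energy

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dual programs for shape-preserving splines rely on replacing the bending energy $\int\kappa^2$ by a quadratic functional. We show that this linearization can be dispensed with. The data form an open or closed planar polygon, with arbitrary side lengths, arbitrary total turning and any number of inflections. We assume that its exterior angles are nonzero, smaller than $\pi/2$ in magnitude, and smaller than $\pi/3$ at the ends of inflection edges. The interpolant is required to follow the convexity of the polygon, with its tangent at each vertex between the adjacent edges. An explicit change of the tangent angles then turns the minimization of the exact bending energy into a strictly convex program. The optimal curve is therefore unique, and every minimizing sequence converges to it. The dual program is unconstrained, coercive and regular at its solution, where Newton's method converges locally quadratically, even under degeneracy. The bound $\pi/2$ is sharp.

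**Key Words.** Shape-preserving interpolation, elastic splines, dual program, Newton method, regularity, well-posedness.

**AMS Subject Classification.** 41A29, 65D17, 49J52, 90C25

## 1 Introduction

Let $P_0,\ldots,P_n\in\Re^2$, $n\ge2$, be data points with

$$P_i-P_{i-1}=h_i(\cos\varphi_i,\sin\varphi_i),\quad h_i>0,\qquad \psi_i:=\varphi_{i+1}-\varphi_i,\quad 0<|\psi_i|<\pi. \tag{1}$$

The exterior angles $\psi_i$ are defined at the *joints* $i=1,\ldots,n-1$. We also allow closed data. Then $P_n=P_0$ is one more joint, indices are read cyclically, and $\varphi_{n+1}$ is a direction angle of the first edge. Edge $i$ is an *inflection edge* if both of its ends are joints and $\psi_{i-1}\psi_i<0$. Otherwise it is a *convex edge*.

Consider curves $s\in W^{2,2}([0,\ell],\Re^2)$ of any length $\ell$, with $s'=(\cos\theta,\sin\theta)$, curvature $\kappa=\theta'$, and $s(t_i)=P_i$ for some $0=t_0<\cdots<t_n=\ell$. For closed data we require $\theta(\ell)-\theta(0)=\varphi_{n+1}-\varphi_1$. We call $s$ *admissible* if it has two shape properties (see [10] for a survey of such criteria):

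**(S1)** At every joint, $\theta(t_i)$ lies in the closed interval between $\varphi_i$ and $\varphi_{i+1}$.

**(S2)** Over a convex edge, $\theta$ is monotone in the direction given by the sign of $\psi$ at its joints. Over an inflection edge, it is monotone first in the direction of $\psi_{i-1}$ and then in that of $\psi_i$. On each of these monotone pieces it varies by at most $\pi$.

Our problem is

$$\text{minimize}\quad J(s):=\int_0^\ell\kappa^2\,dt\qquad\text{subject to}\quad s\text{ admissible}. \tag{2}$$

For graphs it is customary to replace $J$ by the squared $L_2$-norm of the second derivative. Over convex cubic $C^1$ splines this gives a convex quadratic program. Its dual, found in [6, 7], has up to signs the form

$$\min_p\ L(p):=\sum_{i=1}^n q_i(p_{i-1},p_i)-\sum_{\text{joints }i}d_ip_i, \tag{3}$$

with convex $C^1$ functions $q_i$ and $p_0=p_n=0$. Qi and Yang [13] gave sufficient conditions for two properties of that program. One is *regularity*: all matrices in the $B$-differential [14] of $F:=\nabla L$ are positive definite. The other is *well-posedness*: there is one solution, and it is the limit of all minimizing sequences. Newton's method for the linearized problem in $W^{2,2}$ is analyzed in [8]. These works all start from a convex problem.

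The exact energy offers no such starting point. Without shape constraints its infimum is zero and is in general not attained [2]. Its stationary curves are studied in [9, 12]. The closest work to ours is that of Borbély and Johnson. They proved existence among curves with at most one inflection between data points, each monotone piece turning by at most $\pi$ [3]. When tangents make angles of at most $\pi/2$ with the edges, they obtained curvature continuity [4] and local minimality [5] for $|\psi_i|<\Psi\approx37^\circ$. Their uniqueness results concern the single arc with given end tangents. Optimization over the tangents is treated in [11]. It is also known that $J$ is convex under Minkowski combinations of convex bodies [1], but these combinations do not preserve interpolation.

In this paper we show that (2) itself has a regular and well-posed convex dual of the form (3), provided that

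$$|\psi_i|<\pi/2\ \text{ at every joint},\qquad |\psi_i|<\pi/3\ \text{ at both ends of every inflection edge}. \tag{4}$$

Condition (4) is local. It does not restrict $n$, the lengths $h_i$, the total turning or the number of inflections. The main result is Thm. 4.2. It implies, for example, that the vertices of a convex polygon with obtuse interior angles lie on exactly one closed convex curve of least bending energy, and that this curve is $C^2$.

The energy of an arc is not a convex function of its end angles. The main step is to find one coordinate at each joint that makes the energies on *both* sides convex, see Props. 3.1–3.3. It rests on algebraic relations for the Hessian of the energy, derived in Sec. 2. Regularity and the convergence of Newton's method are proved in Prop. 3.5. Sec. 4 treats well-posedness and gives an example in which uniqueness fails at right angles.

## 2 Elementary results

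In this section all arcs join $(0,0)$ to $(1,0)$. For a chord of length $h$, energies and curvatures are divided by $h$. The optimal arcs of Lems. 2.2 and 2.5, and the relation between first derivatives of the energy and end curvatures, are essentially those of [3, 4]. We derive them in the form needed later.

For $0<x<\pi$ put

$$S(x):=\int_0^x\sqrt{\sin t}\,dt,\qquad \sigma(x):=\frac{2\sqrt{\sin x}}{S(x)}.$$

We shall use the value $S(\pi/2)=1.198\ldots<1.2$ and the identity

$$\int_0^x\frac{\sin(t-a)}{\sqrt{\sin t}}\,dt=S(x)\sin a\,\big(\cot a-\sigma(x)\big). \tag{5}$$

**Lemma 2.1** *On $(0,\pi)$ we have $\cot(x/2)<\sigma(x)<\cot(x/3)$ and $\sigma'=\sigma(\cot x-\sigma)/2<0$.*

**Proof.** For $a=x/2$ the integral (5) is negative, because $\sin(x/2+u)>\sin(x/2-u)$ for $0<u<x/2$. This gives the lower bound. The function $S(x)-2\tan(x/3)\sqrt{\sin x}$ vanishes at $0$. With $T=\tan(x/3)$, its derivative is $2T^2(1+T^2)\sqrt{\sin x}/(9-3T^2)>0$. This gives the upper bound. The formula for $\sigma'$ follows by differentiation. □

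By a *sinusoid* we mean a function $g(\theta)=a\cos\theta+b\sin\theta$. Along any arc, $\int g(\theta)\,dt=a$. Hence, if $g\ge0$ on the range of $\theta$,

$$\int\kappa^2dt=\int\big(|\kappa|-\sqrt{g(\theta)}\big)^2dt+2\int\sqrt{g(\theta)}\,|d\theta|-a. \tag{6}$$

A *convex arc with angles* $(\alpha,\beta)$ is one on which $\theta$ is nondecreasing from $-\alpha$ to $\beta$. Let $E(\alpha,\beta)$ be the infimum of the energies of such arcs. Then $E(0,0)=0$, and $E=+\infty$ if exactly one angle is zero. Write

$$x:=\alpha+\beta,\qquad A:=\cot\alpha,\qquad B:=\cot\beta,\qquad \mathcal T:=\{(\alpha,\beta)\mid \alpha,\beta>0,\ x<\pi\}.$$

For $(\alpha,\beta)\in\mathcal T$ and $m\in[-B,A]$, the sinusoid $g_m:=\cos\theta+m\sin\theta$ is positive on $(-\alpha,\beta)$.

**Lemma 2.2** *For $(\alpha,\beta)\in\mathcal T$,*

$$E(\alpha,\beta)=\max_{-B\le m\le A}\Big(\int_{-\alpha}^{\beta}\sqrt{g_m}\,d\theta\Big)^2. \tag{7}$$

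*The maximizer $m$ and the optimal arc are unique, and on this arc $\kappa^2=g(\theta)$ with $g:=Eg_m$. Exactly one of the following cases occurs.*

*(a) $A,B<\sigma(x)$. Then $-B<m<A$.*

*(b) $A\ge\sigma(x)$. Then $\alpha<\beta$, $m=A$ and $E=S(x)^2/\sin\alpha$.*

*(c) $B\ge\sigma(x)$. This is the mirror image of (b).*

**Proof.** The derivative with respect to $m$ of the integral in (7) is $I(m)/2$, where $I(m)=\int\sin\theta\,g_m^{-1/2}d\theta$ is strictly decreasing. By (5), $I(A)$ has the sign of $A-\sigma(x)$, and $I(-B)$ has the sign of $\sigma(x)-B$. This locates the maximizer in the three cases. In case (b), Lem. 2.1 gives $\alpha<x/2$.

Let $a$ be the maximum in (7) and $g=ag_m$. By (6), every convex arc has energy at least $a$, with equality exactly when $\kappa=\sqrt{g(\theta)}$. The curve given by $dt=d\theta/\sqrt g$ has displacement $(X,Y)$ with $Y=I(m)/\sqrt a$ and $X+mY=1$. In case (a), $Y=0$. In case (b), $Y\ge0$, and we put in front of the curve a segment of direction $-\alpha$ and length $Y/\sin\alpha$. The total displacement is then $(1,0)$.

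A solution of $\theta'=\sqrt{g(\theta)}$ can pause only at a zero of $g$. There is at most one such zero, and the chord fixes the length of the pause. So the optimal arc is unique. □

On $\mathcal T$ define $\lambda=(\lambda_0,\lambda_1):=\frac12\nabla E$ and $H:=\frac12\nabla^2E$; the next lemma shows that they exist. With $a^+=\max(a,0)$, put

$$r_0:=\frac{\lambda_0^+}{\sin\alpha},\qquad r_1:=\frac{\lambda_1^+}{\sin\beta},\qquad D:=r_0+r_1-r_0r_1,\qquad \delta:=\lambda_1-\lambda_0.$$

**Lemma 2.3** *$E$ is $C^2$ on $\mathcal T$, with locally Lipschitz Hessian. The end curvatures of the optimal arc are $\lambda_0^+$ and $\lambda_1^+$, and*

$$(\lambda_0^+)^2=E\cos\alpha-2\delta\sin\alpha,\qquad(\lambda_1^+)^2=E\cos\beta+2\delta\sin\beta. \tag{8}$$

*Moreover $D>0$, and*

$$RH=\begin{pmatrix}(2\lambda_0-\lambda_1)A-E/2&\lambda_1A\\ \lambda_0B&(2\lambda_1-\lambda_0)B-E/2\end{pmatrix},\qquad R:=\begin{pmatrix}r_0-1&1\\1&r_1-1\end{pmatrix}, \tag{9}$$

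*where $\det R=-D$.*

**Proof.** In case (a), $m$ is smooth by the implicit function theorem, and (7) gives $\lambda_0=\sqrt{g(-\alpha)}$, $\lambda_1=\sqrt{g(\beta)}$. In case (b),

$$\lambda_0=E(\sigma-A)/2\le0,\qquad \lambda_1=E\sigma/2=\sqrt{g(\beta)}. \tag{10}$$

The unique maximizer $m$ is continuous, so these formulas agree on the smooth curve $A=\sigma(x)$. The same holds for case (c). Thus $E$ is $C^1$.

Write $g=E\cos\theta+b\sin\theta$. In case (a), integration of $\kappa'=g'(\theta)/2$ along the arc gives $b=2\delta$. In case (b), this follows from (10) and $b=EA$. Evaluating $g$ at the ends gives (8).

In case (b), $D=r_1>0$. In case (a), use $(E^2+b^2)\sin\theta=bg-Eg'$ and integrate by parts:

$$0<(E^2+b^2)\int_{-\alpha}^\beta\frac{\sin^2\theta}{g^{3/2}}\,d\theta=2E\Big(\frac1{r_0}+\frac1{r_1}-1\Big).$$

So $D>0$ here too. Differentiating (8) away from the two separating curves gives (9). Since $R$ is invertible, $H$ extends continuously across these curves. Hence $\lambda$ is $C^1$, and (9) shows that $H$ is locally Lipschitz. □

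**Lemma 2.4** *Suppose that $0<\alpha\le\beta<\pi/2$ and case (a) holds. Let $\varepsilon:=\beta-\alpha$, and let $-\tau$ be the off-diagonal entry of $H$. Then*

$$\tau>0,\qquad\beta<2\alpha,\qquad r_0+r_1<4,\qquad\delta\ge\sqrt{r_0r_1}\,\sin\varepsilon.$$

**Proof.** For every sinusoid $f$ we have $\int_{-\alpha}^\beta fg^{-1/2}d\theta=f(0)$. With $\dot g=\partial g/\partial\beta$, differentiation gives

$$\int_{-\alpha}^\beta f\dot g\,g^{-3/2}d\theta=2f(\beta)/\lambda_1.$$

Thus $\dot g\not\equiv0$, and $f=\dot g$ shows that $\dot g(\beta)>0$. The choice $f=\sin(\beta-\theta)$ shows that $\dot g$ changes sign. It has at most one zero in $[-\alpha,\beta]$, so $\dot g(-\alpha)<0$. This means $\tau>0$. Next, $A<\sigma(x)<\cot(x/3)$ gives $\beta<2\alpha$.

Put $s_0=\sin\alpha$ and $s_1=\sin\beta$. As a function of $z=\sin\theta$, $g$ is strictly concave. Comparison with its linear interpolant yields

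$$1=\int_{-s_0}^{s_1}\frac{dz}{\sqrt g}<\frac{2(s_0+s_1)}{\lambda_0+\lambda_1}.$$

This settles the case $\varepsilon=0$, in which $\delta=0$. Taking $m=0$ in (7) gives $E\ge(s_0+s_1)^2$. Hence $E\ge4s_0s_1$ and $E>\lambda_0\lambda_1$.

Now let $\varepsilon>0$. Then $I(0)>0$, so $m>0$ and $\delta>0$. By (8),

$$E(A-B)=\delta(4-r_0-r_1)+r_0r_1(s_1-s_0).$$

Since $A-B=\sin\varepsilon/(s_0s_1)$ and $s_1-s_0\le\sin\varepsilon$,

$$\delta(4-r_0-r_1)\ge\Big(\frac E{s_0s_1}-r_0r_1\Big)\sin\varepsilon>0.$$

So $r_0+r_1<4$ and $\rho:=\sqrt{r_0r_1}<2$. The same inequality gives $\delta(4-2\rho)\ge(4-\rho^2)\sin\varepsilon$, whence $\delta\ge\rho\sin\varepsilon$. □

An *S-arc with angles* $(\alpha_0,\alpha_1)\in[0,\pi/3]^2$ is one on which $\theta$ rises from $-\alpha_0$ to some value $\gamma$ and then falls to $-\alpha_1$, with $x_j:=\alpha_j+\gamma\le\pi$. Let $\tilde E(\alpha_0,\alpha_1)$ be the infimum of their energies. At $(0,0)$ the segment is the only optimal arc. Put

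$$U:=S(x_0)+S(x_1),\qquad G(\alpha_0,\alpha_1,\gamma):=\frac{U^2}{\sin\gamma},\qquad N_\gamma(x):=2\tan\gamma\sqrt{\sin x}-S(x).$$

**Lemma 2.5** *Let $(\alpha_0,\alpha_1)\ne(0,0)$. The sum $N_\gamma(\alpha_0+\gamma)+N_\gamma(\alpha_1+\gamma)$ is strictly increasing for $0<\gamma<\pi/2$ and has a zero $\gamma^*<35^\circ$. The function $G$ decreases in $\gamma$ before $\gamma^*$ and increases after it. The optimal S-arc is unique, and $\tilde E=G(\alpha_0,\alpha_1,\gamma^*)$ is smooth. The absolute end curvatures are the entries of $\frac12\nabla\tilde E$.*

**Proof.** The derivative of the $j$th summand is $\sqrt{\sin x_j}\,(1+2\tan^2\gamma+\tan\gamma\cot x_j)$. It is positive because $\cot x_j\ge-\tan\gamma$. The sum is negative near $\gamma=0$. At $\gamma=35^\circ$ both summands are positive, since $\sigma(x_j)\ge\sigma(95^\circ)>1.5$ and $\tan35^\circ>0.7$. For $\gamma<\pi/2$, $\partial G/\partial\gamma$ has the sign of the sum, and for $\gamma\ge\pi/2$ it is clearly positive.

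Every S-arc other than the segment has $0<\gamma<\pi$. Applying (6) with $g=G\sin(\gamma-\theta)/\sin\gamma$ shows that its energy is at least $G$. For $\gamma=\gamma^*$, the curve given by $dt=|d\theta|/\sqrt g$ has displacement $(1,0)$, by (5) and $\int g\,dt=G$. A pause at $\theta=\gamma^*$ would change the displacement, so this is the only optimal arc. Finally, $\gamma^*$ is smooth by the implicit function theorem, and $\partial G/\partial\alpha_j=2\sqrt{g(-\alpha_j)}$. □

The last lemma of this section describes nearly straight arcs. It will let us handle degeneracy.

**Lemma 2.6** *(i) $\tilde E$ is smooth up to the origin, where its gradient is zero and its Hessian is $\begin{pmatrix}8&4\\4&8\end{pmatrix}$.*

*(ii) For convex arcs with $(\alpha,\beta,\lambda)\to0$, we have $H^{-1}=O(1)$ and $(\alpha,\beta)^T=H^{-1}\lambda+O(\|\lambda\|^2)$.*

*(iii) If $(\alpha,\beta,\lambda_1)\to0$ while $\lambda_0$ tends to a negative number, then $H^{-1}=O(\lambda_1)$ and $(\alpha,\beta)=O(\lambda_1^2)$.*

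**Proof.** Optimal S-arcs, and convex arcs in case (a), satisfy $\kappa'=g'(\theta)/2$ and hence $2\kappa''+\kappa^3=0$. For solutions of this equation, the map

$$(\theta(0),\kappa(0),\kappa'(0),\ell)\mapsto(\kappa(0),\kappa(\ell),s(\ell))$$

is smooth and has an invertible derivative at $(0,0,0,1)$. Near this point, arcs ending at $(1,0)$ therefore satisfy $(-\theta(0),\theta(\ell))=\Theta(\kappa(0),\kappa(\ell))$. Here $\Theta$ is smooth, $\Theta(0)=0$ and $\Theta'(0)=\frac16\begin{pmatrix}2&1\\1&2\end{pmatrix}$.

Consider S-arcs with angles tending to zero. Then $\gamma^*\to0$, because $N_\gamma(\gamma)>0$ for each $\gamma\in(0,\pi/2)$. The amplitude of $g$ is $(U/\sin\gamma^*)^2=4(\sum_j\sqrt{\sin x_j})^2/\cos^2\gamma^*$, which tends to zero. So the representation by $\Theta$ applies, and inverting it gives (i). It also applies in case (a) of (ii), since $E$ and $b=2\delta$ tend to zero by (8).

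In case (b), put $Z(\lambda)=(\lambda_1^2/\delta,\ \lambda_1^3/\delta^2)$. From (8) and (10),

$$2\sin x=Z_1\cos\alpha,\qquad4\sin\alpha=Z_2\cos^2\alpha\;S(x)/\sin^{3/2}x.$$

The quotient $S(x)/\sin^{3/2}x$ is analytic at $0$. By the implicit function theorem, $(\alpha,\beta)=\hat\Theta(Z(\lambda))$, with $\hat\Theta$ smooth and $\hat\Theta(0)=0$. Thus $H^{-1}=\hat\Theta'Z'$. On $\{\lambda_0\le0<\lambda_1\}$, the derivative $Z'$ is bounded and $Z'\lambda=Z$. This gives (ii) in case (b), and case (c) is symmetric. Case (a) follows in the same way, with $\Theta$ and the identity in place of $\hat\Theta$ and $Z$. In (iii), case (b) holds, with $Z=O(\lambda_1^2)$ and $Z'=O(\lambda_1)$. □

## 3 Regularity

The function $E$ is not convex: $E(\alpha,\alpha)=4(\int_0^\alpha\sqrt{\cos\theta}\,d\theta)^2$ is concave near $\pi/2$. If the two angles are replaced by increasing functions $w_0(\alpha)$ and $w_1(\beta)$, the Hessian of $E$ becomes

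$$2\,\Omega^{-1}M\,\Omega^{-1},\qquad M:=H-\operatorname{diag}(c_0\lambda_0,c_1\lambda_1), \tag{11}$$

where $\Omega=\operatorname{diag}(w_0',w_1')$ and $c_j=w_j''/w_j'$. We first find a range of $c_j$ for which $M$ is positive definite.

**Proposition 3.1** *Let $0<\alpha,\beta<\pi/2$, $-\tan\alpha\le c_0\le\cot2\alpha$ and $-\tan\beta\le c_1\le\cot2\beta$. Then $M$ is positive definite.*

**Proof.** By symmetry assume $\varepsilon=\beta-\alpha\ge0$. Then case (c) does not occur, and $\lambda_1>0$. In view of the signs of $\lambda_j$, it suffices to take $c_1=\cot2\beta$, together with $c_0=\cot2\alpha$ in case (a) and $c_0=-\tan\alpha$ in case (b). Write

$$M=\begin{pmatrix}m_0&-\tau\\-\tau&m_1\end{pmatrix},\qquad RM=\begin{pmatrix}-Y_0&X_1\\X_0&-Y_1\end{pmatrix},\qquad\text{so that}\quad D\det M=X_0X_1-Y_0Y_1. \tag{12}$$

By (9),

$$X_1=\lambda_1(A-c_1),\qquad Y_1=E/2-(2\lambda_1-\lambda_0)B+(r_1-1)c_1\lambda_1,$$

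and symmetrically for $X_0,Y_0$. Eliminating $E$ by (8), we obtain

$$X_1\sin2\beta=\lambda_1\frac{\sin(2\beta-\alpha)}{\sin\alpha},\qquad Y_1\sin2\beta=2\lambda_0-\lambda_1-(4-r_1)\lambda_1\cos^2\beta. \tag{13}$$

*Case (a).* The mirror images of (13) hold for $X_0,Y_0$. By Lem. 2.4, $X_0$, $X_1$ and $\tau$ are positive. Comparing entries in (12) gives

$$(r_0-1)m_0=\tau-Y_0,\qquad(r_0-1)X_0=D\tau-Y_0,\qquad\det M=m_0X_1-\tau Y_0. \tag{14}$$

If $Y_0\le0$, these relations show in turn that $r_0>1$, $m_0>0$ and $\det M>0$. The case $Y_1\le0$ is symmetric.

Suppose that $Y_0,Y_1>0$. By (13) and Lem. 2.4,

$$\begin{aligned}Y_0Y_1\sin2\alpha\sin2\beta&<(2\lambda_1-\lambda_0)(2\lambda_0-\lambda_1)=\lambda_0\lambda_1-2\delta^2\\&\le\lambda_0\lambda_1-r_0r_1\sin\varepsilon\sin2\varepsilon\\&=r_0r_1\sin(\alpha-\varepsilon)\sin(\beta+\varepsilon)=X_0X_1\sin2\alpha\sin2\beta.\end{aligned}$$

Hence $\det M>0$, and the last relation in (14) gives $m_0>0$.

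*Case (b).* By (10), $\lambda_0=-\nu\lambda_1$ with $\nu\ge0$, and $E=2\lambda_1/\sigma=2(1+\nu)\lambda_1\tan\alpha$. Also $r_0=0$, and (8) gives $r_1=2B/\sigma+2(1+\nu)$. Substitution yields

$$X_0=-\frac{\nu\lambda_1\cos\varepsilon}{\cos\alpha\sin\beta},\qquad Y_0=\frac{\lambda_1(1+2\nu\cos^2\alpha)}{\sin\alpha\cos\alpha},$$

$$-Y_1\sin2\beta=\lambda_1\big(1+2\nu\sin^2\beta+2(1-B/\sigma)\cos^2\beta\big).$$

Here $B<\cot(x/2)<\sigma$. Therefore

$$\frac{\sin\alpha\cos\alpha\sin2\beta}{\lambda_1^2}\,D\det M\ge(1+2\nu\cos^2\alpha)(1+2\nu\sin^2\beta)-\nu\,\frac{\cos\varepsilon\sin(\beta+\varepsilon)}{\sin\beta}\ge1,$$

because $\cos^2\alpha+\sin^2\beta\ge1$ and $\sin(\beta+\varepsilon)\le2\sin\beta$. Finally, (10) and Lem. 2.1 give $m_1=\lambda_1(\sigma+\cot x-2\cot2\beta)/2$. This is positive since $\sigma>\cot x>\cot2\beta$. □

For S-arcs we need a smaller range of $c_j$. Define

$$k(t):=0\quad(t\le\pi/4),\qquad k(t):=-\cot2t\quad(\pi/4\le t<\pi/2).$$

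**Proposition 3.2** *Let $\alpha_0,\alpha_1\in[0,\pi/3]$ and $c_j\le k(\pi/3-\alpha_j)-k(\alpha_j)$. Then $\nabla^2\tilde E-\operatorname{diag}(c_j\,\partial\tilde E/\partial\alpha_j)$ is positive definite.*

**Proof.** Lem. 2.6(i) covers the origin. Elsewhere let $\gamma=\gamma^*$ and $\mu_j=\sqrt{\sin x_j}/(\sqrt{\sin x_0}+\sqrt{\sin x_1})$. For a direction $(\xi_0,\xi_1,\eta)$ in the variables $(\alpha_0,\alpha_1,\gamma)$, put

$$\bar\xi=\mu_0\xi_0+\mu_1\xi_1,\qquad u=\bar\xi-\eta,\qquad v_j=\xi_j+\eta.$$

Stationarity of $\gamma$ means $2\sqrt{\sin x_j}/U=\mu_j\cot\gamma$. The second derivative of $G$ in this direction, minus $\sum_jc_j\xi_j^2\,\partial G/\partial\alpha_j$, is therefore $\frac12G\cot\gamma\cdot Q$, where

$$Q=u^2\cot\gamma+2\eta^2\tan\gamma+\sum_{j=0}^1\mu_j\big(v_j^2\cot x_j-2c_j\xi_j^2\big).$$

Since $\partial G/\partial\gamma=0$, it suffices to show that $Q$ is positive definite. Assume $\alpha_0\le\alpha_1$.

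*Case 1: $\alpha_0\ge15^\circ$.* Then $c_j\le-k(\alpha_j)\le0$. If $x_j<90^\circ$, the $j$th bracket is at least a positive multiple of $v_j^2$. If $x_j\ge90^\circ$, then $30^\circ\le\gamma<35^\circ$, $\alpha_j>55^\circ$ and $x_j<95^\circ$. In that event $2\tan\gamma>1$, and the bracket is at least

$$0.72\,\xi_j^2-0.09\,v_j^2\ge0.5\,\xi_j^2-0.18\,\eta^2.$$

So $Q$ is positive definite.

In the remaining cases $\alpha_0<15^\circ$, and we claim that $\gamma<22.5^\circ$. The function $N:=N_{\pi/8}$ is concave on $[0,\pi/2]$. The bounds $S(x)\le\frac23x^{3/2}$ and $S(82.5^\circ)<1.2-0.99\,\pi/24$ give

$$N(22.5^\circ)>0.34,\qquad N(37.5^\circ)>0.29,\qquad N(82.5^\circ)>-0.25.$$

Hence $N(\alpha_0+\pi/8)+N(\alpha_1+\pi/8)>0$, and Lem. 2.5 proves the claim.

*Case 2: $\alpha_0<15^\circ$ and $\alpha_1\le15^\circ$.* Here $\cot\gamma\ge\cot x_j>1.3$ and $2c_j\le2/\sqrt3<1.16$. The conclusion follows from

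$$u^2+\sum_j\mu_jv_j^2=\sum_j\mu_j\xi_j^2+\bar\xi^2+2\eta^2.$$

*Case 3: $\alpha_0<15^\circ<\alpha_1$.* Here $c_1\le0$ and $x_1<82.5^\circ$. Let $Q_0=u^2\cot\gamma+\sum_j\mu_jv_j^2\cot x_j$. Since $\xi_0=(1-\mu_0/2)v_0-\mu_1v_1/2+u/2$, the Cauchy–Schwarz inequality gives $\mu_0\xi_0^2\le\Gamma Q_0$, with

$$\Gamma=(1-\mu_0/2)^2\tan x_0+\tfrac14\mu_0\mu_1\tan x_1+\tfrac14\mu_0\tan\gamma.$$

With $\alpha_0$ in radians, $\tan\gamma<0.415$, $\tan x_0<0.415+1.6\alpha_0$ and $\tan x_1<7.6$. Thus

$$\Gamma<1.6\alpha_0+0.415+1.59\mu_0-1.79\mu_0^2<0.77(1+2.1\alpha_0).$$

By convexity of the tangent, $2c_0\le2\tan(\pi/6-2\alpha_0)\le1.16(1-3.8\alpha_0)$. So $2c_0\Gamma<0.9$, and $Q\ge Q_0/10+2\eta^2\tan\gamma$ is positive definite. □

From now on we assume (4). At the two ends of open data we set $\psi_0=\psi_n=0$. Define $w_i$ on $[0,\pi/2)$ by

$$w_i(0)=0,\qquad w_i'(0)=1,\qquad w_i''(t)/w_i'(t)=k(|\psi_i|-t)-k(t), \tag{15}$$

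and put $d_i:=w_i(|\psi_i|)$. The right side of (15) is locally Lipschitz and is odd about $|\psi_i|/2$. Hence

$$w_i'(|\psi_i|-t)=w_i'(t),\qquad w_i(t)+w_i(|\psi_i|-t)=d_i\qquad(0\le t\le|\psi_i|). \tag{16}$$

For $t\ge\pi/4$ the right side of (15) equals $\cot2t$. For $0<t\le\pi/4$ it lies between $0$ and $k(\pi/2-t)=\cot2t$. So it meets the hypothesis of Prop. 3.1. At the ends of inflection edges it also meets that of Prop. 3.2.

Fix $\omega$ with $\max|\psi_i|<\omega<\pi/2$, and define

$$e_i\big(w_{i-1}(\alpha),w_i(\beta)\big):=\begin{cases}E(\alpha,\beta)/h_i,&(\alpha,\beta)\in[0,\omega]^2,\ \text{ for a convex edge},\\ \tilde E(\alpha,\beta)/h_i,&(\alpha,\beta)\in[0,\pi/3]^2,\ \text{ for an inflection edge},\end{cases}$$

with $e_i=+\infty$ outside these rectangles. The primal program is

$$\min\ \sum_{i=1}^ne_i(u_i,v_i)\qquad\text{s.t.}\quad v_i+u_{i+1}=d_i\ \text{ at every joint}. \tag{17}$$

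**Proposition 3.3** *Each $e_i$ is lower semicontinuous and strictly convex on its domain. Program (17) has a unique solution, and none of its coordinates is at its upper bound. Joining the corresponding optimal arcs gives the unique solution $s^*$ of (2).*

**Proof.** For inflection edges, Prop. 3.2 gives strong convexity. For convex edges, Prop. 3.1 gives a positive definite Hessian where both angles are positive. By (7), $E\ge S(x)^2/\sin\min(\alpha,\beta)$, which together with $E\ge0$ gives lower semicontinuity on the axes. Also by (7), $E=O(x^2)$ as $x\to0$ with $\alpha/\beta$ and $\beta/\alpha$ bounded. So $e_i$ is continuous along rays from the origin, and strict convexity extends to segments ending there. Taking $v_i=u_{i+1}=d_i/2$, with positive values at any free ends, gives a finite objective. Hence (17) has a unique solution.

For an admissible curve put $\alpha_i=|\theta(t_{i-1})-\varphi_i|$ and $\beta_i=|\theta(t_i)-\varphi_i|$. Condition (S1) says that $\beta_i+\alpha_{i+1}=|\psi_i|$. By (16), this is the constraint in (17). Up to similarity, each piece of the curve is a convex arc or an S-arc with angles $(\alpha_i,\beta_i)$. Conversely, such arcs join to an admissible curve. The angles at joints are below their upper bounds.

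It remains to consider a free end, say $\alpha_1$. If $\beta_1=0$, the first arc is straight. Otherwise $E(\cdot,\beta_1)$ is strictly increasing on $[\beta_1,\pi-\beta_1)$, since $\lambda_0>0$ outside case (b). Its limit at $\pi-\beta_1$ is $S(\pi)^2/\sin\beta_1$. By (6), this limit is also a lower bound for arcs with $\alpha_1+\beta_1=\pi$. So whenever $\alpha_1>\beta_1$, lowering $\alpha_1$ towards $\beta_1$ strictly lowers the least energy, and the bound $\alpha_1\le\omega$ is inactive. The claim now follows from the uniqueness in Lems. 2.2 and 2.5. □

Our dual program is (3) with the conjugate functions

$$q_i(a,b):=\max_{u,v}\{au+bv-e_i(u,v)\}. \tag{18}$$

We put $p_0=p_n=0$ for open data, and $p_0=p_n$ for closed data. The maximizer in (18) exists and is unique. Hence $q_i$ is convex and $C^1$, and $\nabla q_i$ is that maximizer [15, Secs. 23 and 25]. For a convex edge, the bound $E=O(x^2)$ along rays shows that

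$$\nabla q_i(a,b)=0\iff a\le0\text{ and }b\le0. \tag{19}$$

These straight arcs correspond to the degenerate indices of [13].

Call a coordinate of $z=\nabla q_i(a,b)$ *free* if it lies strictly between its bounds. Let $V_i(a,b)$ be the inverse of the Hessian of $e_i$ at $z$ in the free coordinates, padded with zeros to size $2\times2$. Adding these blocks as in (3) gives a matrix $V(p)$. It is tridiagonal, or cyclically tridiagonal for closed data. Newton's method is

$$p^{\rm new}=p-V(p)^{-1}F(p),\qquad F=\nabla L. \tag{20}$$

**Lemma 3.4** *Let $\bar y\in\Re^2$, and suppose that neither coordinate of $\bar z=\nabla q_i(\bar y)$ is at its upper bound. Then $\nabla q_i$ is Lipschitz near $\bar y$, and*

$$\nabla q_i(y)-\bar z-V_i(y)(y-\bar y)=O(\|y-\bar y\|^2). \tag{21}$$

**Proof.** Let $y$ be near $\bar y$ and put $z=\nabla q_i(y)$.

First suppose that the edge is an inflection edge, or that $\bar z\ne0$. Near $\bar z$, $e_i$ is strongly convex with Lipschitz Hessian on its domain, so $\nabla q_i$ is Lipschitz. By continuity, every coordinate that is not free at $z$ vanishes at both $z$ and $\bar z$. For a coordinate $j$ that is free at $z$ we have $\partial_je_i(z)=y_j$, and continuity forces $\partial_je_i(\bar z)=\bar y_j$. Taylor's formula in the free coordinates gives (21).

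Now suppose that the edge is convex and $\bar z=0$, so that $\bar y\le0$. For $y\le0$, every term on the left of (21) vanishes. For other $y$, both coordinates of $z$ are free, and by (11),

$$\lambda=\tfrac12h_i\Omega y,\qquad V_i=\tfrac12h_i\,\Omega M^{-1}\Omega,\qquad M^{-1}=\big(I-H^{-1}\operatorname{diag}(c_j\lambda_j)\big)^{-1}H^{-1}.$$

If $\bar y=0$, Lem. 2.6(ii) gives $V_i=O(1)$ and

$$V_iy=\Omega M^{-1}\lambda=\Omega(\alpha,\beta)^T+O(\|y\|^2)=z+O(\|y\|^2).$$

If exactly one coordinate of $\bar y$ is zero, Lem. 2.6(iii) or its mirror image gives $V_i=O(\|y-\bar y\|)$ and $z=O(\|y-\bar y\|^2)$. This proves (21). Near $\bar y$, the continuous map $\nabla q_i$ vanishes on the negative quadrant and has the bounded derivative $V_i$ outside it. So it is Lipschitz. □

**Proposition 3.5** *Let $p^*$ minimize $L$. Then the points $\nabla q_i(p^*_{i-1},p^*_i)$ solve (17), and $F$ is Lipschitz and strongly monotone near $p^*$. In particular $F$ is regular at $p^*$. The iteration (20) is well defined near $p^*$ and converges to it quadratically.*

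**Proof.** The equation $F(p^*)=0$ says that these points are feasible for (17). They minimize its Lagrangian, so they are optimal. By Prop. 3.3, Lem. 3.4 applies to every edge, and $F$ is Lipschitz near $p^*$.

At each joint $j$ we have $v_j+u_{j+1}=d_j>0$. So on one adjacent edge $i$, the coordinate belonging to $j$ is free for all $p$ near $p^*$. There $p_j$ is the corresponding partial derivative of $e_i$, and the Hessian of $e_i$ is bounded and uniformly positive definite. This edge therefore contributes at least $c(p_j-p_j')^2$ to $(p-p')^T(F(p)-F(p'))$, and at least $c\,\xi_j^2$ to $\xi^TV(p)\xi$, for some $c>0$.

All edges contribute nonnegative amounts, and each edge is chosen at most twice. Thus $F$ is strongly monotone and $V(p)^{-1}$ is bounded near $p^*$. By (21),

$$p^{\rm new}-p^*=-V(p)^{-1}\big(F(p)-F(p^*)-V(p)(p-p^*)\big)=O(\|p-p^*\|^2).\qquad\square$$

## 4 Well-posedness

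For cubic splines, the dual objective can fail to be coercive even for strictly convex data [13, Example 4.2]. Here nothing beyond (4) is needed.

**Proposition 4.1** *Under (4), $L$ is coercive.*

**Proof.** In (18) choose $v_i=u_{i+1}=(2+\operatorname{sign}p_i)\,d_i/4$ at each joint, and fixed small positive values at any free ends. There are finitely many such choices, and all have finite energy. Hence $L(p)\ge\frac12\sum d_i|p_i|-C$, with $C$ independent of $p$. □

We can now state the main result.

**Theorem 4.2** *Let open or closed data (1) satisfy (4).*

*(i) Problem (2) has a unique solution $s^*$. Every minimizing sequence, parametrized with constant speed on $[0,1]$, converges to $s^*$ in $W^{2,2}$.*

*(ii) The dual program (3), defined by (15) and (18), is convex, $C^1$, coercive and well-posed. Its solution $p^*$ determines the angles of $s^*$ by*

$$\big(w_{i-1}(\alpha_i),w_i(\beta_i)\big)=\nabla q_i(p^*_{i-1},p^*_i).$$

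*(iii) $F$ is regular at $p^*$, and Newton's method (20) converges locally quadratically.*

*(iv) The curvature of $s^*$ is continuous, except possibly at an end of an inflection edge where $s^*$ is tangent to that edge.*

**Proof.** By Prop. 4.1, $L$ has a minimizer and its minimizing sequences are bounded. The minimizer is unique by convexity and Prop. 3.5. This proves (ii) and (iii).

Existence and uniqueness in (i) are in Prop. 3.3. Take a minimizing sequence of curves, and replace any free end angle above $\omega$ by $\omega$. The resulting angles give a minimizing sequence for (17), so they converge to the angles of $s^*$. Since the free end angles of $s^*$ are below $\omega$, the replacement occurs only finitely often.

On an inflection edge, an arc with $\gamma\ge\pi/4$ has energy at least $G(\alpha_0,\alpha_1,\pi/4)/h_i$. By Lem. 2.5 and compactness, this exceeds $\tilde E/h_i$ by a fixed amount. So eventually $\gamma<\pi/4$. Every tangent then makes an angle of at most $\max(\omega,\pi/3)$ with its edge, and the lengths are bounded.

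Consequently every subsequence has a further subsequence along which the lengths and knots converge, and $\theta$ converges uniformly and weakly in $W^{1,2}$. The limit is admissible and, by lower semicontinuity, optimal. So it is $s^*$. Convergence of the energies makes the convergence strong. This proves (i).

Each optimal arc has continuous curvature. At a joint $i$, an adjacent arc with positive angle $t$ has absolute curvature $\frac12w_i'(t)(p_i^*)^+$, by Lems. 2.3 and 2.5. By (19), the formula also holds for a straight arc over a convex edge. By (16), it gives the same value on both sides, and any nonzero curvature there has the sign of $\psi_i$. This proves (iv). □

**Corollary 4.3** *(i) The vertices of a convex polygon whose interior angles are all obtuse lie on exactly one closed convex curve of least bending energy. This curve is $C^2$.*

*(ii) Let $(x_i,y_i)$, $x_0<\cdots<x_n$, have slopes $\tau_i=(y_i-y_{i-1})/(x_i-x_{i-1})$ with $\tau_i<\tau_{i+1}$ and $1+\tau_i\tau_{i+1}>0$. Let $K>\max|\tau_i|$. Among convex interpolants $f\in W^{2,2}[x_0,x_n]$ with $|f'|\le K$, exactly one minimizes $\int f''^2(1+f'^2)^{-5/2}dx$.*

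**Proof.** In (i), every tangent of a closed convex interpolant supports the polygon. These interpolants are therefore exactly the admissible curves, and Thm. 4.2 applies. In (ii), the hypotheses say that $0<\psi_i<\pi/2$. The graphs in question are the admissible curves with $\alpha_1\le\arctan K+\varphi_1$ and $\beta_n\le\arctan K-\varphi_n$. These conditions add two positive upper bounds to (17), and the existence and uniqueness argument of Prop. 3.3 is unchanged. □

The next example shows that the strict inequality $|\psi_i|<\pi/2$ in (4) cannot be relaxed to a weak one. It uses the fact that a U-turn can be elongated at no cost [3, Remark 5.5]. The point is to choose data that force a U-turn.

**Example 4.4** Consider two edges of unit length with exterior angle $\pi/4$. Let $\Phi(\beta)$ be the least energy of two convex arcs over them, with a common tangent at the joint, a free initial angle and final angle $\beta$. This function is lower semicontinuous.

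At $\beta=0$ the second arc is straight, and the first has $\lambda_1>0$. Giving the second arc the angles $(\beta,\beta)$ costs $O(\beta^2)$ and saves an amount of order $\beta$ on the first. So there are $\bar\beta\in(0,\pi/4)$ and $c>0$ with $\Phi(\bar\beta)+c\bar\beta<\Phi(0)$. Let $\psi$ minimize $\Phi(\beta)+c\beta$ on $[0,\bar\beta]$. Then $\psi>0$, and

$$\Phi(\psi-\eta)\ge\Phi(\psi)+c\eta\qquad(0\le\eta\le\psi).$$

Put $h=c/S(\pi)^2$. Take open data with side lengths $h,h,1,1,1,h,h$ and exterior angles

$$\pi/4,\quad\psi,\quad\pi/2,\quad\pi/2,\quad\psi,\quad\pi/4.$$

For an admissible curve, let the third arc have angles $(\eta,\zeta)$ and the fifth $(\zeta',\eta')$. Either $\eta=\zeta=0$, or $E(\eta,\zeta)\ge S(\zeta)^2/\eta$ by (7). By the inequality of arithmetic and geometric means, the first three arcs have energy at least $\Phi(\psi)/h+2S(\pi)S(\zeta)$. The same holds for the last three, with $\zeta'$. By (6) with $b=0$, the middle arc has energy at least $(S(\pi)-S(\zeta)-S(\zeta'))^2$. Adding these bounds gives

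$$J\ge2\Phi(\psi)/h+S(\pi)^2.$$

Equality holds if the outer pairs of arcs are optimal, the third and fifth arcs are straight, and the middle arc is the U-turn $\kappa=S(\pi)\sqrt{\cos\theta}$, $|\theta|\le\pi/2$. Two parallel segments of any common length may be inserted before and after this U-turn. Thus (2) has an unbounded family of solutions.

We end with two remarks.

(i) Under (4), steepest descent for $L$ with an Armijo line search converges to $p^*$ from every starting point, since $L$ is $C^1$ and coercive and has only one stationary point. It can therefore supply the starting point for (20), and the curve obtained is the global minimizer of the exact energy. A Newton step requires $n$ independent convex problems (18) in two variables and one tridiagonal or cyclically tridiagonal linear system. Unlike their counterparts for cubic splines, the functions $q_i$ involve elliptic integrals.

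(ii) The constant $\pi/2$ is sharp by Example 4.4. We do not claim that the constant $\pi/3$ at inflection edges is optimal.
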